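# Optimal Domain Adaptation for Offline Reinforcement Learning with Every Source Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with few target samples often relies on a simulator whose dynamics are slightly wrong. The usual remedy weights the two datasets. The best weight depends on an unknown gap, and it has not been known how much a given simulator can contribute when it is used in the best possible way. We answer this question for tabular Markov decision processes (MDPs) with noisy rewards. For every source MDP, initial distribution, pattern of target sample counts and gap $\Delta$, an explicit formula determines the minimax regret. The formula is tight up to factors polynomial in the horizon and logarithmic in the size of the MDP, after rescaling $\Delta$ by a horizon factor. It has no burn-in and no additive remainder. A relabeling of the source rewards attains it without knowing $\Delta$. Weighting does not: even with hindsight it can incur regret of order $\Delta$ where order $\Delta^2$ is attainable up to logarithms. When the policy must be good from every state, an optimal rule runs in polynomial time with closed-form weights. For a fixed initial distribution, no polynomial-time algorithm is optimal for every source unless the bipartite planted clique conjecture fails.

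## 1 Introduction

Offline RL learns a policy from a fixed dataset, which makes it attractive when interaction is costly or unsafe (Levine et al., 2020). The same costs keep the dataset small. It is therefore common to supplement the *target* dataset with unlimited samples from a biased *source*, such as a simulator.

Chen et al. (2026) pose the problem of finding the optimal trade-off between the two. They mix the two temporal difference (TD) losses with a weight $\lambda$ and minimize a bias–variance bound over $\lambda$. The minimizer depends on the unknown dynamics gap, and they leave a data-driven rule open. It also remains open whether any weight uses the source optimally. A worst-case analysis cannot decide this, because the worst source is useless (Qu et al., 2024). In this work we fix an arbitrary source and compare against all algorithms designed for that source.

### 1.1 Related Work

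**Offline reinforcement learning with domain adaptation.** Besides dataset weighting, existing methods modify the source rewards using domain classifiers (Eysenbach et al., 2021; Liu et al., 2022). Operator splitting (Rakhsha et al., 2022) absorbs a model error exactly into the reward, and we use the same identity. These works do not determine the best attainable regret for a given source.

**Reinforcement learning with a bounded dynamics gap.** Qu et al. (2024) prove a lower bound over a total variation ball around a worst-case source. Cheung and Lyu (2024) and Wu et al. (2026) give upper and lower bounds for bandits and MDPs in which the target is explored online. Their algorithms decide separately at each arm or state-action pair whether to trust the source. Our rule pools target samples across pairs, and our lower bound holds for each source.

**Instance-wise minimax theory.** Yin and Wang (2021) give instance-dependent bounds for offline RL without a source. The optimal bias–variance trade-off for one linear functional is due to Donoho (1994), and related clipped or switched weights appear in off-policy evaluation (Su et al., 2020; Ma et al., 2022). Our rule combines such estimates as in Juditsky and Nemirovski (2020), and adapts by the method of Lepski (1990).

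Yang and Yuan (2026) study local minimax regret in linear stochastic optimization. The preprint arXiv:2612.44285 characterizes offline bandits over convex reward classes by a local decision entropy, using a posterior-mean information argument. It is the closest work to our Lemma 2, in which the dynamics are held fixed. These two theories concern values that are linear in the unknown parameter, which fails when the dynamics are unknown. Our trade-off functional resembles the decomposition of Bednorz and Latała (2014). Lemma 2 also uses low-information learning targets (Russo and Van Roy, 2022) and the information bound of Russo and Zou (2016).

**Computational barriers.** Statistical–computational gaps in RL are known under function approximation (Kane et al., 2022). Ours arises in tabular MDPs, where planning is easy. The reduction follows Berthet and Rigollet (2013), with Gaussianization and random rotation as in Ma and Wu (2015) and Brennan et al. (2018).

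### 1.2 Main Contributions

- We characterize the minimax regret for every source MDP and every pattern of target samples (Theorems 1 and 2). The formula includes the higher-order effects of unknown dynamics, and the lower bound covers these terms too.
- We give a relabeling of the source rewards, performed before planning, that attains this regret without knowing the gap (Theorem 3). For regret measured from the worst initial state, it runs in polynomial time (Corollary 1).
- We show that dataset weighting can lose a factor of order $1/\Delta$ (Theorem 4). Under a planted clique assumption, every polynomial-time algorithm loses a polynomial factor on some source (Theorem 5).

## 2 Combining Target and Source Datasets

Consider a discounted MDP with a finite state space of at least two states. Action sets are finite and may depend on the state. Let $\mathcal X$ be the set of state-action pairs $x=(s,a)$, let $\rho$ be the initial distribution, and let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Policies may be randomized and may depend on past states and actions.

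The source has transition kernel $P'$ and mean reward $r'$. The target has kernel $P$, mean reward $r$ and optimal value functions $V^*,Q^*$. The regret of a policy $\pi$ in the target is
$$\operatorname{Reg}(\pi)=\mathbb E_{s\sim\rho}[V^*(s)-V^\pi(s)].$$

The target dataset has $N(x)\ge0$ samples at pair $x$, and $N=\sum_xN(x)$ in total. Let $\mu'>0$ be the distribution of pairs in the source dataset. Minimizing the $\lambda$-weighted TD loss gives the iteration (Chen et al., 2026, Proposition 1)
$$Q^{k+1}=\omega\,\hat{\mathcal B}Q^k+(1-\omega)\,\mathcal B'Q^k,\qquad \omega(x)=\frac{(1-\lambda)N(x)}{(1-\lambda)N(x)+\lambda N\mu'(x)},\tag{1}$$
where $\hat{\mathcal B}$ and $\mathcal B'$ are the empirical target and the source Bellman optimality operators. We allow every map from the source and the target dataset to a policy, and ask for the smallest regret that such a map can guarantee.

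Throughout, $C$ denotes a universal constant whose value may change between occurrences.

## 3 Minimax and Adaptation Guarantees

We first state the assumptions.

**Assumption 1.** The source $(P',r')$ and $\rho$ are known, and $r'$ takes values in $[0,1]$.

**Assumption 2.** For some $\Delta\in(0,1]$, the target belongs to
$$\mathcal P(\Delta)=\big\{(P,r):\ \mathrm{TV}(P(\cdot|x),P'(\cdot|x))\le\Delta,\ |r(x)-r'(x)|\le\Delta\ \text{ for all }x\big\}.$$

**Assumption 3.** The counts $N(x)$ are fixed. A sample at $x$ consists of a next state drawn from $P(\cdot|x)$ and a reward drawn from $\mathcal N(r(x),1)$. All draws are independent.

**Remark 1.** No coverage is assumed. Chen et al. also treat the source as exact and condition on the sampled pairs, but their reward is known and shared by both domains. Our upper bounds apply to that case after adding artificial reward noise. Our lower bound uses reward uncertainty and is not claimed for that smaller class.

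We define $\mathcal P(\Delta)$ by the same formula for all $\Delta>0$. The minimax regret of the given source is
$$\mathfrak R(\Delta)=\inf_{\hat\pi}\ \sup_{(P,r)\in\mathcal P(\Delta)}\mathbb E\operatorname{Reg}(\hat\pi).$$
The algorithms in this infimum may be tailored to the source, $\rho$, the counts and $\Delta$.

Let $V',Q'$ be the optimal value functions of the source, and let $\pi'$ be a deterministic policy that is greedy for $Q'$. For $\tau\ge0$ put
$$\mathcal X_\tau=\{(s,a):V'(s)-Q'(s,a)\le\tau\},$$
and let $\Pi_\tau$ be the set of deterministic stationary policies that use only these pairs.

Let $d^\pi_\nu\in\mathbb R^{\mathcal X}$ be the discounted occupancy of $\pi$ from the initial distribution $\nu$ under the **source** dynamics. It has total mass $H$. Let $d_x$ be the occupancy obtained by starting with the pair $x$ and then following $\pi'$. Define
$$z_\pi=d^\pi_\rho-d^{\pi'}_\rho,\qquad z_{(s,a)}=d_{(s,a)}-d_{(s,\pi'(s))}.$$
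These vectors have $\ell_1$ norm at most $2H$. The performance difference identity reads
$$d^\pi_\nu-d^{\pi'}_\nu=\sum_xd^\pi_\nu(x)\,z_x.\tag{2}$$

The following proposition reduces domain adaptation to estimating a reward correction along these vectors.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\tau=6H^2\Delta$ and $\theta^*=r-r'+\gamma(P-P')V^*$. Then $\|\theta^*\|_\infty\le3H\Delta$, the MDP $(P',r'+\theta^*)$ has optimal value functions $V^*,Q^*$, and all optimal target actions lie in $\mathcal X_\tau$.*

*Moreover, let $\|\theta\|_\infty\le3H\Delta$, and let $\pi_\theta$ be a deterministic policy that is greedy for the optimal $Q$-function of $(P',r'+\theta)$. Then*
$$\operatorname{Reg}(\pi_\theta)\le2\max_{\pi\in\Pi_\tau}|\langle z_\pi,\theta-\theta^*\rangle|+2H^2\Delta\max_{x\in\mathcal X_\tau}|\langle z_x,\theta-\theta^*\rangle|,\tag{3}$$
$$\|V^*-V^{\pi_\theta}\|_\infty\le2H^2\max_{x\in\mathcal X_\tau}|\langle z_x,\theta-\theta^*\rangle|.\tag{4}$$

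*Proof.* See Appendix A.1. ∎

We next define the quantities that govern the trade-off. Let $G\in\mathbb R^{\mathcal X}$ have independent $\mathcal N(0,1/N(x))$ coordinates on sampled pairs, and zeros elsewhere. For a finite family $\mathcal Z\subset\mathbb R^{\mathcal X}$, set
$$\mathcal W(\mathcal Z)=\min_{(w_z)_{z\in\mathcal Z}}\Big\{\Delta\max_{z\in\mathcal Z}\|z-w_z\|_1+\mathbb E\max_{z\in\mathcal Z}|\langle w_z,G\rangle|\Big\},\tag{5}$$
where each $w_z\in\mathbb R^{\mathcal X}$ vanishes on unsampled pairs. The part $w_z$ of a comparison is estimated from target data and pays for noise. The rest is left to the source and pays for bias. Dataset weighting corresponds to $w_z=\omega z$ with the same $\omega$ for all $z$, whereas (5) lets each policy have its own split.

Finally, let $\eta=\max_{x\in\mathcal X_\tau}\min\{\Delta,N(x)^{-1/2}\}$ and $\mathcal Z_\rho=\{z_\pi:\pi\in\Pi_\tau\}$, and define
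$$\overline{\mathcal W}(\mathcal Z)=\mathcal W(\mathcal Z)+\Delta\eta\max_{z\in\mathcal Z}\|z\|_1,\qquad \mathfrak C(\Delta,\tau)=\overline{\mathcal W}(\mathcal Z_\rho)+\Delta\max_{x\in\mathcal X_\tau}\overline{\mathcal W}(\{z_x\}).\tag{6}$$
The added terms account for unknown dynamics. A shifted transition may lead to a state whose value is known only to accuracy $\eta$. It may also lead to a difficult decision that the source never reaches. The quantity $\mathfrak C$ is nondecreasing in both arguments, and $\mathfrak C(c\Delta,\tau)\le c^3\mathfrak C(\Delta,\tau)$ for $c\ge1$.

**Theorem 1 (Lower Bound for Every Source).** *Under Assumptions 1 and 3, for all $\Delta\in(0,1]$ and $\tau\ge0$,*
$$\mathfrak C(\Delta,\tau)\le C\big(H^3+\log|\mathcal X|\big)\,\mathfrak R(\Delta+\tau).$$

*Proof.* See Appendix A.2. ∎

We now describe the matching rule. Given a candidate gap $\Delta$, put $\tau=6H^2\Delta$. At each pair, reserve $\lfloor N(x)/2\rfloor$ samples for the first step and the rest for the second.

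1. **Pilot value.** If $\eta=\Delta$, set $\bar V=V'$. Otherwise, let $\bar V$ be the optimal value function of the empirical target MDP restricted to $\mathcal X_\tau$, clipped to $[-H,2H]$.
2. **Residuals.** At each sampled pair $x$, let $Y(x)$ be the average of $R+\gamma\bar V(s')-r'(x)-\gamma P'\bar V(x)$ over the remaining samples $(R,s')$. Set $Y=0$ elsewhere.
3. **Score.** Fix minimizers of (5) for $\mathcal Z_\rho$ and for each singleton $\{z_x\}$, $x\in\mathcal X_\tau$. Discard any family equal to $\{0\}$. Over the remaining families, define
$$\mathcal T_\Delta(\theta)=\max_{\mathcal Z}\max_{z\in\mathcal Z}\frac{|\langle z,\theta\rangle-\langle w_z,Y\rangle|}{\overline{\mathcal W}(\mathcal Z)},$$
with an empty maximum equal to zero.

**Theorem 2 (Upper Bound).** *Let Assumptions 1–3 hold, and let $\hat\theta$ minimize $\mathcal T_\Delta$ over $\|\theta\|_\infty\le3H\Delta$. Then*
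$$\mathbb E\operatorname{Reg}(\pi_{\hat\theta})\le CH^4\sqrt{\log|\mathcal X|}\;\mathfrak C(\Delta,6H^2\Delta).$$
*Consequently,*
$$\frac{\mathfrak C(\Delta,\Delta/2)}{C(H^3+\log|\mathcal X|)}\ \le\ \mathfrak R(\Delta)\ \le\ CH^4\sqrt{\log|\mathcal X|}\;\mathfrak C(\Delta,6H^2\Delta).\tag{7}$$

*Proof.* See Appendix A.3. ∎

Apart from the prefactors, the two sides of (7) differ only in the threshold at which an action counts as nearly optimal in the source. The bounds hold at every sample size, including $N=0$.

To remove the knowledge of $\Delta$, fix $\delta\in(0,1)$ and an integer $m\ge0$. Let $\ell=\log(2(m+1)|\mathcal X|/\delta)$, and let $C_0$ be the universal constant of Lemma 3. For $j=0,\dots,m$, put $\Delta_j=2^{-j}$ and
$$\Theta_j=\big\{\theta:\ \|\theta\|_\infty\le3H\Delta_j,\ \ \mathcal T_{\Delta_j}(\theta)\le C_0H^2\sqrt\ell\,\big\}.$$
Choose $\hat\theta\in\Theta_0\cap\dots\cap\Theta_j$ for the largest $j$ that makes this intersection nonempty. If there is no such $j$, take $\hat\theta=0$.

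**Theorem 3 (Adaptation to an Unknown Gap).** *Let Assumptions 1 and 3 hold. For every $\Delta\in[2^{-m},1]$ and every target in $\mathcal P(\Delta)$, with probability at least $1-\delta$,*
$$\operatorname{Reg}(\pi_{\hat\theta})\le CH^4\sqrt\ell\;\mathfrak C(\Delta,12H^2\Delta)\le CH^4\sqrt\ell\,\big(H^3+\log|\mathcal X|\big)\,\mathfrak R(13H^2\Delta).$$

*Proof.* See Appendix A.4. ∎

Thus a single preprocessing step, followed by any exact planner on the relabeled source, competes with algorithms that are told the gap. The family $\mathcal Z_\rho$ can be exponentially large. It is not needed if the loss is $\|V^*-V^\pi\|_\infty$, whose minimax value we denote by $\mathfrak R_\infty(\Delta)$.

**Corollary 1 (Polynomial Time for All Initial States).** *Omit $\mathcal Z_\rho$ from the score. The rule of Theorem 3 then runs in time polynomial in $|\mathcal X|$, $N$ and $m$. Under the conditions of that theorem, with probability at least $1-\delta$,*
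$$\|V^*-V^{\pi_{\hat\theta}}\|_\infty\le CH^4\sqrt\ell\,\big(H^3+\log|\mathcal X|\big)\,\mathfrak R_\infty(13H^2\Delta).$$
*For a single vector $z$, the minimum in (5) is attained at $w_z=(1-\lambda_z)z$, where for some scalar $t\ge0$*
$$\lambda_z(x)=\Big(1-\frac{t\,N(x)}{|z(x)|}\Big)_+\quad\text{whenever }z(x)\ne0.\tag{8}$$

*Proof.* See Appendix A.5. ∎

Formula (8) replaces the single source weight $\lambda$. The weight of a pair depends on its influence on the decision at hand, relative to its sample count. Hence the same sample receives different weights in different decisions.

## 4 Limits of Weighting and of Efficient Algorithms

### 4.1 Dataset Weighting

Suppose that target samples are limited, in the sense that some pair in $\mathcal X_{6H^2\Delta}$ has $N(x)\le\Delta^{-2}$. Then $\eta=\Delta$, and (3) with $\theta=0$ shows that the source alone has regret at most $6H^3\mathfrak C(\Delta,6H^2\Delta)/\Delta$. The next theorem shows that tuning $\lambda$ cannot remove this factor $1/\Delta$.

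**Theorem 4 (Suboptimality of Every Weight).** *For every sufficiently small $\Delta$ there are a source with $\gamma=1/2$ and $|\mathcal X|=O(\Delta^{-4})$, an initial distribution, positive counts, and a target in $\mathcal P(\Delta)$ with the following properties.*

*(i) $\mathfrak C(\Delta,\infty)\le C\Delta^2$.*

*(ii) For every $\mu'$, with probability at least $3/4$, simultaneously for all $\lambda\in[0,1]$, every greedy policy for the limit of (1) has regret at least $\Delta/16$.*

*Proof.* See Appendix A.6. ∎

On this instance, the adaptive rule with $m=\lceil\log_2(1/\Delta)\rceil$ and fixed $\delta$ has regret $O(\Delta^2\sqrt{\log(1/\Delta)})$.

### 4.2 Polynomial-Time Algorithms

We use the following case of the bipartite planted clique conjecture (Brennan and Bresler, 2020). Both sides of the planted block are far below the square roots of the corresponding dimensions. Algorithms may use real arithmetic and Gaussian sampling.

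**Assumption 4.** Let $B$ be an $n^3\times n$ matrix of independent uniform signs. In the planted case, a uniformly random block of $n$ rows and $\lfloor n^{1/3}\rfloor$ columns is set to $+1$. No polynomial-time test distinguishes the two cases with error probabilities summing to at most $1/2$ for all large $n$.

**Theorem 5 (Computational Barrier).** *Under Assumption 4, no algorithm running in time polynomial in $|\mathcal X|$ and $N$ has the following guarantee, even if it is given $\Delta$. On every instance satisfying Assumptions 1–3 with $\gamma=1/2$, it returns with probability at least $2/3$ a stationary policy of regret at most $|\mathcal X|^{1/20}\,\mathfrak C(\Delta,\infty)$.*

*Proof.* See Appendix A.7. ∎

By (7), the guarantee of Theorem 3 is therefore out of reach in polynomial time under Assumption 4.

## 5 Conclusion

We determined how much each source MDP can contribute to offline RL with a given pattern of target samples. The optimal trade-off splits each policy comparison separately between the source and the target. It is attained by relabeling source rewards, without knowledge of the gap. A dataset weight can be polynomially worse, and under Assumption 4 so can every efficient algorithm when regret is measured from a fixed initial distribution. We have not optimized the powers of $H$. Sharp horizon dependence, gaps that vary across pairs, and lower bounds for known rewards remain open.

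## Appendix A: Omitted Proofs

We write $\langle u,v\rangle_N=\sum_xN(x)u(x)v(x)$ and $\|u\|_N^2=\langle u,u\rangle_N$. We repeatedly use the bound $|(p-p')V|\le\mathrm{TV}(p,p')(\max V-\min V)$.

### A.1 Proof of Proposition 1

Target mean rewards lie in $[-1,2]$, so $V^*$ takes values in $[-H,2H]$. For every $V$ with values in this interval,
$$\|r-r'+\gamma(P-P')V\|_\infty\le\Delta+3\gamma H\Delta\le3H\Delta.\tag{9}$$
Since $r'+\theta^*+\gamma P'V^*=Q^*$, the pair $(V^*,Q^*)$ solves the Bellman optimality equation of $(P',r'+\theta^*)$.

Changing the source reward by at most $3H\Delta$ changes its optimal $Q$-function by at most $3H^2\Delta$. Hence all greedy actions of the changed MDP lie in $\mathcal X_\tau$. In particular, $\pi_\theta$ and a deterministic optimal target policy $\pi^*$ both belong to $\Pi_\tau$.

Put $g(s)=V^*(s)-Q^*(s,\pi_\theta(s))\ge0$. Let $P_\theta,P'_\theta$ be the state transition matrices of $\pi_\theta$ in the two domains. Its regret vectors in $(P',r'+\theta^*)$ and in the target are, respectively,
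$$L'=(I-\gamma P'_\theta)^{-1}g,\qquad L=(I-\gamma P_\theta)^{-1}g.$$
Because $\pi_\theta$ is optimal for $(P',r'+\theta)$, every initial distribution $\nu$ satisfies
$$\nu L'=\langle d^{\pi^*}_\nu-d^{\pi_\theta}_\nu,\,r'+\theta^*\rangle\le\langle d^{\pi^*}_\nu-d^{\pi_\theta}_\nu,\,\theta^*-\theta\rangle.$$
For $\nu=\rho$, this is at most the first term of (3). For point masses, (2) gives
$$\|L'\|_\infty\le2H\max_{x\in\mathcal X_\tau}|\langle z_x,\theta-\theta^*\rangle|.$$
Finally, $L-L'=\gamma(I-\gamma P_\theta)^{-1}(P_\theta-P'_\theta)L'$ and $L'\ge0$, so $\|L-L'\|_\infty\le\gamma H\Delta\|L'\|_\infty$. This proves (3). It also proves (4), since $1+\gamma H\Delta\le H$. ∎

### A.2 Proof of Theorem 1

Write $\mathfrak R=\mathfrak R(\Delta+\tau)$, $\kappa=\Delta/(2H)$ and $\mathcal U=[-\Delta/2,\Delta/2]^{\mathcal X}$. Call a kernel $M$ *admissible* if each of its rows is within total variation $\kappa$ of the corresponding row of $P'$. For such $M$, define
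$$r_M(s,a)=r'(s,a)+\big(V'(s)-Q'(s,a)\big)\mathbf 1\{(s,a)\in\mathcal X_\tau\}-\gamma(M-P')V'(s,a).$$
Then $r_M+\gamma MV'$ equals $V'(s)$ on $\mathcal X_\tau$ and is smaller elsewhere. Hence every policy that uses only $\mathcal X_\tau$ is optimal in $(M,r_M)$. Also $\|r_M-r'\|_\infty\le\tau+\Delta/2$, so $(M,r_M+u)\in\mathcal P(\Delta+\tau)$ for every $u\in\mathcal U$.

Let $J_M(\pi,u)$ be the value of $\pi$ from $\rho$ in this model. It is affine in $u$. Let $J_M^*(u)=\max_\pi J_M(\pi,u)$.

**Lemma 1.** *If $M$ is admissible, $v\pm u\in\mathcal U$ and $\|u\|_N\le1/2$, then*
$$J_M^*(v+u)+J_M^*(v-u)-2J_M^*(v)\le4\mathfrak R.$$

*Proof.* Call the left side $D$. Since $J_M(\pi,\cdot)$ is affine, the regrets of any policy at $v+u$ and $v-u$ sum to at least $D$. The two data distributions have Kullback–Leibler divergence $2\|u\|_N^2\le1/2$, so their total variation distance is at most $1/2$. The two expected regrets of any algorithm therefore sum to at least $D/2$. ∎

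**Lemma 2.** $\mathcal W(\mathcal Z_\rho)\le8\big(\lceil\log_2|\mathcal X|\rceil+24\big)\mathfrak R$.

*Proof.* Take $M=P'$, and put
$$f_\pi(u)=J_{P'}(\pi,u)-J_{P'}(\pi',u),\qquad F(u)=\max_\pi f_\pi(u).$$
For $\pi\in\Pi_\tau$ we have $f_\pi(u)=\langle z_\pi,u\rangle$. Under fixed dynamics, every occupancy is a mixture of occupancies of deterministic stationary policies. We may therefore assume that all random policies below take values in that finite set.

The plan is to construct a random perturbation $U$ and a random policy that gains $\mathcal W(\mathcal Z_\rho)/8$ from it. We then halve the information that the policy holds about $U$ repeatedly, losing at most $\mathfrak R$ each time.

*Step 1: a hard perturbation.* For vectors $(w_\pi)_{\pi\in\Pi_\tau}$ that vanish on unsampled pairs, let
$$\Psi(w)=\mathbb E\max_{\pi\in\Pi_\tau}\big[\Delta\|z_\pi-w_\pi\|_1+\langle w_\pi,G\rangle\big].$$
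Both $\Delta\max_\pi\|z_\pi-w_\pi\|_1$ and $\mathbb E\max_\pi\langle w_\pi,G\rangle$ are at most $\Psi(w)$. Substitute $w_\pi-w_{\pi'}$ into (5). Since $z_{\pi'}=0$ and $G$ is symmetric, each of the two terms of (5) is at most $2\Psi(w)$. Thus $\mathcal W(\mathcal Z_\rho)\le4\inf\Psi$.

Consider all triples $(p,h,y)$ such that, for some random $K\in\Pi_\tau$ jointly distributed with $G$,
$$p_\pi=\mathbb P(K=\pi),\qquad h_\pi=\mathbb E[G\,\mathbf 1\{K=\pi\}],\qquad\|y_\pi\|_\infty\le\Delta p_\pi.$$
This set is convex. It is compact, by weak-* compactness of the conditional probabilities of $K$ given $G$. Moreover,
$$\Psi(w)=\max_{(p,h,y)}\sum_\pi\big[\langle z_\pi,y_\pi\rangle+\langle w_\pi,h_\pi-y_\pi\rangle\big].$$
By the minimax theorem, some triple has $y_\pi=h_\pi$ on sampled pairs and $\sum_\pi\langle z_\pi,y_\pi\rangle=\inf\Psi$.

For the corresponding $K$, set $U=y_K/(2p_K)\in\mathcal U$. On sampled pairs, $U=\mathbb E[G\mid K]/2$. Using Jensen's inequality for the second claim, we obtain
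$$\mathbb Ef_K(U)\ge\mathcal W(\mathcal Z_\rho)/8,\qquad\mathbb Ee^{\langle U,v\rangle_N}\le e^{\|v\|_N^2/8}\quad\text{for all }v.\tag{10}$$
The mutual information satisfies $I(K;U)\le\log|\Pi_\tau|\le|\mathcal X|$. The vector $U$ stays fixed for the rest of the proof.

*Step 2: a projection principle.* Let $K$ now be any random policy with $I(K;U)\le b$, and put $u_\pi=\mathbb E[U\mid K=\pi]$. We claim that every closed convex set of families $(v_\pi)$ in $\mathcal U$ that contains $(u_\pi)$ also contains a family with $\mathbb E\|v_K\|_N^2\le b$.

Indeed, let $v$ minimize $\mathbb E\|v_K\|_N^2$ over the set. First-order optimality gives
$$\mathbb E\|v_K\|_N^2\le\mathbb E\langle u_K,v_K\rangle_N=\mathbb E\langle U,v_K\rangle_N.$$
Apply the Donsker–Varadhan inequality to the law of $U$ given $K=\pi$, use (10), and average over $\pi$. This gives
$$2\,\mathbb E\langle U,v_K\rangle_N\le b+\tfrac12\mathbb E\|v_K\|_N^2.$$
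Together these imply $\mathbb E\|v_K\|_N^2\le2b/3$, which proves the claim.

*Step 3: halving the information.* With $K$ and $b$ as in Step 2, define
$$\Gamma(v)=\max_{K':\,I(K';K)\le b/2}\mathbb E\big[f_{K'}(v_K)-f_K(v_K)\big],$$
where the maximum is over channels from $K$ to policies. The function $\Gamma$ is continuous and convex.

Suppose that $\mathbb E\|v_K\|_N^2\le b$. Let $K'$ be the output of a nearly minimax algorithm run on data from $(P',r_{P'}+v_K)$. Comparing with the data distribution at $v=0$ gives
$$I(K';K)\le I(\text{data};K)\le\tfrac12\mathbb E\|v_K\|_N^2\le b/2.$$
Since $F(v_K)\ge f_K(v_K)$, it follows that $\Gamma(v)\ge-\mathfrak R$.

By Step 2, the closed convex set $\{v:\Gamma(v)\le\Gamma(u)\}$ contains such a family. Hence $\Gamma(u)\ge-\mathfrak R$. Draw $K'$ from a channel attaining $\Gamma(u)$, independently of $U$ given $K$. Since each $f_\pi$ is affine,
$$\mathbb Ef_{K'}(U)=\mathbb Ef_{K'}(u_K)\ge\mathbb Ef_K(U)-\mathfrak R,\qquad I(K';U)\le b/2.$$
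Starting from Step 1 and repeating this $\lceil\log_2|\mathcal X|\rceil$ times, we obtain a random policy $K$ with
$$I(K;U)\le1,\qquad\mathbb Ef_K(U)\ge\mathcal W(\mathcal Z_\rho)/8-\lceil\log_2|\mathcal X|\rceil\,\mathfrak R.\tag{11}$$

*Step 4: the last unit of information.* For $v\in\mathcal U$, let $q=\max\{1,\lceil2\|v\|_N\rceil\}$. The sequence $F(iv/q)$, $-1\le i\le q$, is nonnegative and vanishes at $i=0$. Its second differences are at most $4\mathfrak R$ by Lemma 1. Summing them gives
$$F(v)\le2\mathfrak R\,q(q+1)\le2\mathfrak R\,(2\|v\|_N+1)(2\|v\|_N+2).$$
Apply Step 2, for the policy in (11), to the set $\{v:f_\pi(v_\pi)\ge f_\pi(u_\pi)\text{ for all }\pi\}$. We get a member with $\mathbb E\|v_K\|_N^2\le1$, and so $\mathbb Ef_K(U)\le\mathbb EF(v_K)\le24\mathfrak R$. Combining this with (11) proves the lemma. ∎

It remains to bound the terms of (6) that come from the dynamics. Call a state *tied* if it has at least two actions in $\mathcal X_\tau$. If no state is tied, then $\mathfrak C=0$, so assume that one is. Let $t_0$ be the first time at which a tied state is visited. We write $\delta_s$ for the point mass at $s$.

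*Transitions into a poorly sampled state.* Let $x^\circ=(s^\circ,a^\circ)\in\mathcal X_\tau$ attain $\eta$, and let $\pi^\circ\in\Pi_\tau$ use it. Put $u=(\eta/2)\mathbf 1_{x^\circ}$, so that $u\in\mathcal U$ and $\|u\|_N\le1/2$.

Fix an admissible kernel $M_0$. Let $\phi\ge0$ be the value function of $\pi^\circ$ under $M_0$ for the reward $u$ alone, and let $s_-$ minimize $\phi$. Every $s\ne s^\circ$ has $\phi(s)\le\gamma\phi(s^\circ)$, and $\phi(s^\circ)\ge\eta/2+\gamma\phi(s_-)$. Hence $\phi(s^\circ)-\phi(s_-)$ is at least $(1-\gamma)\phi(s_-)$ and at least $\eta/2-(1-\gamma)\phi(s_-)$. Averaging the two bounds shows that it is at least $\eta/4$.

At each tied state $s$, choose a pair $x_s\in\mathcal X_\tau$ that $\pi^\circ$ does not use. Replace its row by one of
$$(1-\kappa)P'(\cdot|x_s)+\kappa\delta_{s^\circ},\qquad(1-\kappa)P'(\cdot|x_s)+\kappa\delta_{s_-}.$$
Neither choice changes $\phi$. The two resulting advantages of $x_s$ over $\pi^\circ$, for the reward $u$, differ by at least $\gamma\kappa\eta/4$. So one choice gives an advantage $\alpha(s)$ with $|\alpha(s)|\ge\kappa\eta/16$. Call the resulting admissible kernel $M$.

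Let $\pi^+$ follow $\pi^\circ$, except that at time $t_0$ it plays $x_s$ if the current state $s$ has $\alpha(s)>0$. Define $\pi^-$ in the same way with $\alpha(s)<0$. Both policies are optimal in $(M,r_M)$. Lemma 1 with $v=0$ gives
$$4\mathfrak R\ge J_M(\pi^+,u)+J_M(\pi^-,-u)-2J^*_M(0)\ge\frac{\kappa\eta}{16}\,\mathbb E_{M_0,\pi^\circ}[\gamma^{t_0}].\tag{12}$$

First take $M_0=P'$. All policies in $\Pi_\tau$ agree before $t_0$, so $\|z_\pi\|_1\le2H\,\mathbb E[\gamma^{t_0}]$. Next take $M_0=(1-\kappa)P'+\kappa\delta_s$ for a tied state $s$, so that $\mathbb E[\gamma^{t_0}]\ge\gamma\kappa$. These two cases of (12) give
$$\Delta\eta\max_{\pi\in\Pi_\tau}\|z_\pi\|_1\le CH^2\mathfrak R,\qquad\Delta^2\eta\le CH^2\mathfrak R.\tag{13}$$

*Transitions into a difficult decision.* Fix $x=(s,a)\in\mathcal X_\tau$. Convex duality in (5) gives
$$\mathcal W(\{z_x\})=\max\big\{\langle z_x,u\rangle:\ \|u\|_\infty\le\Delta,\ \|u\|_N\le\sqrt{2/\pi}\big\}.$$
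Since $z_x$ is supported on $\mathcal X_\tau$, some maximizer is too. Let $u$ be half of that maximizer. Then $u\in\mathcal U$, $\|u\|_N\le1/2$ and $\|u\|_\infty\le\eta/2$.

Take $M=(1-\kappa)P'+\kappa\delta_s$. For the reward $u$, values range over an interval of length at most $H\eta$. Hence the $Q$-functions of $\pi'$ under $M$ and $P'$ differ by at most $\kappa H^2\eta$. The advantage of $x$ under $M$ is therefore at least $\mathcal W(\{z_x\})/2-H\Delta\eta$.

The state at time one is $s$ with probability at least $\kappa$. Compare $\pi'$ with the policy that plays $x$ on that occasion and otherwise follows $\pi'$. Lemma 1 yields
$$4\mathfrak R\ge\gamma\kappa\big(\mathcal W(\{z_x\})/2-H\Delta\eta\big).$$
Together with (13) and $\|z_x\|_1\le2H$, this gives $\Delta\overline{\mathcal W}(\{z_x\})\le CH^3\mathfrak R$. Adding Lemma 2 and the first bound in (13) proves the theorem. ∎

### A.3 Proof of Theorem 2

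**Lemma 3.** *There is a universal constant $C_0$ such that, for every target in $\mathcal P(\Delta)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal T_\Delta(\theta^*)\le C_0H^2\sqrt{\log(2|\mathcal X|/\delta)}.$$

*Proof.* Write $l=\log(2|\mathcal X|/\delta)$. We first show that, with probability at least $1-\delta/2$,
$$\|\bar V-V^*\|_\infty\le CH^2\eta\sqrt l.\tag{14}$$
If $\eta=\Delta$, this follows from $\|V'-V^*\|_\infty\le H\|\theta^*\|_\infty$.

Otherwise, every $x\in\mathcal X_\tau$ has $N(x)\ge\eta^{-2}>1$, so the first step uses at least $\eta^{-2}/3$ samples at $x$. By Proposition 1, restricting the target to $\mathcal X_\tau$ leaves $V^*$ unchanged. Contraction bounds the error of the empirical optimal value by
$$H\max_{x\in\mathcal X_\tau}|\hat r(x)+\gamma\hat PV^*(x)-Q^*(x)|.$$
Each deviation is sub-Gaussian with scale $CH\eta$, and clipping cannot increase the error. A union bound gives (14).

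Now condition on the first step, and put $\bar\theta=r-r'+\gamma(P-P')\bar V$. Then
$$\|\bar\theta\|_\infty\le3H\Delta,\qquad\|\bar\theta-\theta^*\|_\infty\le2\Delta\|\bar V-V^*\|_\infty,$$
the first bound by (9). At a sampled pair, $Y(x)-\bar\theta(x)$ is an average of at least $N(x)/2$ independent terms. Each term is a standard Gaussian plus an independent centered variable bounded by $3H$.

A centered variable in $[-b,b]$ is dominated in convex order by $b$ times a uniform sign, and hence by $\mathcal N(0,\pi b^2/2)$. So $Y-\bar\theta$, restricted to sampled pairs, is dominated in convex order by $CHG$. For every seminorm $p$ and $q\ge1$, a centered Gaussian vector satisfies $(\mathbb E\,p(G)^q)^{1/q}\le C\sqrt q\,\mathbb E\,p(G)$ (Ledoux and Talagrand, 1991, Chapter 3).

Apply Markov's inequality with $q$ of order $l$, and take a union bound over the at most $|\mathcal X|+1$ families. With probability at least $1-\delta/2$, every family satisfies
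$$\max_{z\in\mathcal Z}|\langle w_z,Y-\bar\theta\rangle|\le CH\sqrt l\;\mathbb E\max_{z\in\mathcal Z}|\langle w_z,G\rangle|.$$
On the two events, every $z\in\mathcal Z$ has
$$|\langle z,\theta^*\rangle-\langle w_z,Y\rangle|\le|\langle z,\theta^*-\bar\theta\rangle|+|\langle z-w_z,\bar\theta\rangle|+|\langle w_z,Y-\bar\theta\rangle|\le C_0H^2\sqrt l\;\overline{\mathcal W}(\mathcal Z).$$
This proves the lemma. ∎

Since $\theta^*$ is feasible, $\mathcal T_\Delta(\hat\theta)\le\mathcal T_\Delta(\theta^*)$. Hence $|\langle z,\hat\theta-\theta^*\rangle|\le2\mathcal T_\Delta(\theta^*)\overline{\mathcal W}(\mathcal Z)$ for every family $\mathcal Z$ and every $z\in\mathcal Z$. By (3),
$$\operatorname{Reg}(\pi_{\hat\theta})\le4H^2\,\mathcal T_\Delta(\theta^*)\,\mathfrak C(\Delta,6H^2\Delta).$$
Integrating the tail bound of Lemma 3 proves the upper bound. The lower bound in (7) follows from Theorem 1 at $(\Delta/2,\Delta/2)$ and from $\mathfrak C(\Delta,\tau)\le8\mathfrak C(\Delta/2,\tau)$. ∎

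### A.4 Proof of Theorem 3

Let $j^*$ be the largest index with $\Delta_{j^*}\ge\Delta$, so that $\Delta_{j^*}\le2\Delta$. The target lies in $\mathcal P(\Delta_j)$ for all $j\le j^*$, and $\theta^*$ does not depend on $j$. By Lemma 3 and a union bound, $\theta^*\in\Theta_0\cap\dots\cap\Theta_{j^*}$ with probability at least $1-\delta$.

On this event the selected index is at least $j^*$, so both $\hat\theta$ and $\theta^*$ lie in $\Theta_{j^*}$. Applying (3) at level $j^*$ gives
$$\operatorname{Reg}(\pi_{\hat\theta})\le4C_0H^4\sqrt\ell\;\mathfrak C(\Delta_{j^*},6H^2\Delta_{j^*})\le32C_0H^4\sqrt\ell\;\mathfrak C(\Delta,12H^2\Delta).$$
The second inequality of the theorem follows from Theorem 1. ∎

### A.5 Proof of Corollary 1

Repeat the preceding proof with (4) in place of (3). This bounds the loss by $CH^4\sqrt\ell\,\max_{x\in\mathcal X_\tau}\overline{\mathcal W}(\{z_x\})$, evaluated at $\Delta_{j^*}$ and $\tau=6H^2\Delta_{j^*}$.

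Fix $x=(s,a)\in\mathcal X_\tau$. Take $\rho=\delta_s$, and let $\pi$ agree with $\pi'$ except that $\pi(s)=a$. By (2), $z_\pi=d^\pi_\rho(x)z_x$ with $d^\pi_\rho(x)\ge1$. Therefore $\overline{\mathcal W}(\{z_x\})\le\overline{\mathcal W}(\mathcal Z_\rho)$. The bound now follows from Theorem 1, because $\mathfrak R\le\mathfrak R_\infty$ and $\Delta_{j^*}+\tau\le13H^2\Delta$.

For a singleton, the objective in (5) is
$$\Delta\|z-w\|_1+\Big(\tfrac2\pi\sum_{x:N(x)>0}w(x)^2/N(x)\Big)^{1/2}.$$
At a nonzero minimizer, the optimality conditions give $w(x)=\operatorname{sign}(z(x))\min\{|z(x)|,tN(x)\}$ for a common $t>0$. The minimizer $w=0$ corresponds to $t=0$. This proves (8).

The scalar $t$ is found by sorting the ratios $|z(x)|/N(x)$ and minimizing an explicit convex function on each resulting interval. Each $\Theta_j$ is a polytope with $O(|\mathcal X|)$ constraints. The remaining steps are linear programs of polynomial size. ∎

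### A.6 Proof of Theorem 4

When $\gamma=1/2$, all vectors $z$ have $\ell_1$ norm at most $4$. Since $\eta\le\Delta$ and $\mathcal W(\{z\})\le\Delta\|z\|_1$, we have
$$\mathfrak C(\Delta,\infty)\le\mathcal W(\mathcal Z_\rho)+12\Delta^2.\tag{15}$$

*Construction.* The states are $s_1$, $s_2$, a sink, and $n=\lceil\Delta^{-4}\rceil$ leaves. The distribution $\rho$ is uniform on $\{s_1,s_2\}$.

- Each leaf and the sink have one action, which leads to the sink.
- Both $s_1$ and $s_2$ have an action *stop*, which pays $\Delta/4$ and leads to the sink.
- At $s_1$, the action *go* leads to a uniformly random leaf.
- At $s_2$, action $i$ leads to leaf $i$ with probability $10\Delta$, and to the sink otherwise.

All other source rewards are zero. The target differs only in that every leaf pays $\Delta$. In the target, stopping at $s_1$ loses $\Delta/4$. Not stopping at $s_2$ loses $\Delta/4-5\Delta^2\ge\Delta/8$.

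Each leaf has one sample, with observed reward $\Delta+Z_i$. Every other pair has at least $\Delta^{-6}$ samples. We take this number so large that, with probability at least $0.95$, the sampling errors at those pairs change the limit of (1) by at most $\Delta/20$ for all $\lambda$. The law of large numbers permits this, because the rows used in (1) at those pairs are convex combinations of empirical and exact rows.

*(i)* On the leaves, $z_\pi$ is the sum of a constant vector with entries in $\{0,1/(4n)\}$ and a single coordinate of size at most $10\Delta$. Leave that coordinate to the source, and put everything else in $w_z$. The bias term of (5) is at most $10\Delta^2$. The noise term is at most $n^{-1/2}+C\Delta^3\sqrt{\log n}$. Now (15) gives the claim.

*(ii)* Order the leaves by increasing $\mu'$. Then their weights satisfy $1\ge\omega_1\ge\dots\ge\omega_n\ge0$ for every $\lambda$. With probability at least $3/4$, the following events all hold:

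- the accuracy event described above;
- $Z_i\ge1$ for some $i\le20$, which has probability at least $0.96$;
- $\max_j|Z_1+\dots+Z_j|\le4\sqrt n$, which has probability at least $15/16$ by Kolmogorov's inequality.

Fix any $\lambda$. If *stop* is not greedy at $s_2$, the regret is at least $\Delta/16$.

Otherwise, $5\Delta\,\omega_i(\Delta+Z_i)\le\Delta/4+\Delta/10$ for all $i$. The second event then forces $\omega_i\le0.07$ for all $i\ge20$. Summation by parts and the third event give $\sum_i\omega_iZ_i\le4\sqrt n$. For small $\Delta$, the estimated value of *go* is therefore at most
$$\frac12\Big(\frac{20\Delta}{n}+0.07\Delta+\frac4{\sqrt n}\Big)+\frac\Delta{20}<\frac\Delta4-\frac\Delta{20}.$$
So *stop* is the only greedy action at $s_1$, and the regret is at least $\Delta/8$. ∎

### A.7 Proof of Theorem 5

Suppose that such an algorithm exists. We construct a test that contradicts Assumption 4. Put $l=\log n$, $k=\lfloor n^{1/3}\rfloor$ and $\Delta=n^{-4/3}$. Divide the rows $B_i\in\mathbb R^n$ into $n$ fixed groups of $n^2$ rows each.

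*A bound on row sums.* Consider a matrix of this shape with independent centered entries in $[-1,1]$. With probability $1-o(1)$,
$$\text{every sum of one row from each group has Euclidean norm at most }nl.\tag{16}$$
Indeed, the coordinates $S_j$ of a fixed sum are independent and satisfy $\mathbb Ee^{S_j^2/(4n)}\le\sqrt2$. Its norm therefore exceeds $nl$ with probability at most $2^{n/2}e^{-nl^2/4}$. There are only $n^{2n}$ such sums.

*The test.* Draw a uniformly random orthogonal $n\times n$ matrix $O$. With probability $1-o(1)$, $\|OB_i\|_\infty\le l$ for all $i$. If this fails, report no planted block. Otherwise, for each row index $i_0$, build the following instance.

- There is one state per group, with $\rho$ uniform on these states. There are also $n$ leaves and a sink, each with one action leading to the sink. All source rewards are zero.
- The actions at a group state are its rows $i\ne i_0$. Action $i$ leads to leaf $j$ with probability $(1+(OB_i)_j/l)/(2n)$, and to the sink with the remaining probability.
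- Each non-leaf pair has $n^6$ samples, drawn from the source.
- Each leaf has $n^2$ samples, whose rewards are generated from $B_{i_0}$ as described next.

Let $\varphi_a$ be the $\mathcal N(a,1)$ density. Replace each $+1$ in $B_{i_0}$ by a draw from $\varphi_{1/l}$. Replace each $-1$ by a draw from the density proportional to $(2\varphi_0-\varphi_{1/l})_+$, using rejection sampling. Call the resulting vector $y$. Use $Oy/n$ as the vector of leaf sample means, and draw the individual rewards from their Gaussian conditional law given these means.

Run the algorithm on this instance, and let $S=\sum_s\sum_i\hat\pi(i|s)B_i$, where $s$ ranges over the group states. Report a planted block if $\|S\|_2>nl$ for some $i_0$. The test takes polynomial time. If there is no planted block, (16) and convexity of the norm show that it errs with probability $o(1)$.

*The planted case gives valid target data.* Condition on the planted block. Let $b\in\{0,1\}^n$ indicate its columns, and let $i_0$ be its first row. This row is independent of the constructed source.

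The negative part of $2\varphi_0-\varphi_{1/l}$ is supported beyond $l\log2$ and has mass $e^{-\Omega(l^2)}$. Hence a uniform sign is mapped to within $e^{-\Omega(l^2)}$ of $\varphi_0$ in total variation. So $y$ is within $o(1)$ of $\mathcal N(b/l,I)$. Up to this error, the data come from the target that has the source dynamics and the leaf rewards
$$u=\frac{Ob}{nl}.$$
With probability $1-o(1)$, $\|Ob\|_\infty\le l\sqrt{k/n}$. In that case this target belongs to $\mathcal P(\Delta)$.

*The complexity is small.* Write $B_i=\tilde B_i+b$ for planted rows and $B_i=\tilde B_i$ for the others. The matrix $\tilde B$ has independent centered entries in $[-1,1]$, so (16) applies to it. The leaf part of $z_\pi$ is
$$\frac1{4n^2l}\,O\sum_s\big(B_{\pi(s)}-B_{\pi'(s)}\big)=\frac{c_\pi\,Ob}{4n^2l}+e_\pi,\qquad|c_\pi|\le n,\quad\|e_\pi\|_1\le\frac{\sqrt n\cdot2nl}{4n^2l}\le n^{-1/2}.$$
Take $w_z=z_\pi-e_\pi$ in (5). The bias term is at most $\Delta n^{-1/2}=n^{-11/6}$. The noise term is at most $\sqrt k/(4n^2l)+Cn^{-3}\sqrt l$. By (15), $\mathfrak C(\Delta,\infty)\le Cn^{-11/6}$.

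*The algorithm reveals the block.* Up to an additive constant, the target value of a stationary policy is $\langle S,b\rangle/(4n^3l^2)$, where $S$ is its sum of rows as above. With probability $1-o(1)$, at least $n/2$ groups contain a planted row other than $i_0$, and every group contains an available row with $\langle B_i,b\rangle\ge0$. The optimal policy then has $\langle S,b\rangle\ge nk/2$.

Since $|\mathcal X|\le2n^3$, the assumed guarantee implies that, with probability at least $2/3-o(1)$, the output satisfies
$$\langle S,b\rangle\ge\frac{nk}2-Cn^3l^2\cdot n^{3/20}\cdot n^{-11/6}\ge\frac{nk}3.$$
The last step holds for large $n$ because $3+\frac3{20}-\frac{11}6<\frac43$. Then $\|S\|_2\ge n\sqrt k/3>nl$, and the test reports a planted block. Its error probabilities sum to at most $1/3+o(1)$, which contradicts Assumption 4. ∎
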